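# Classical observations with only quantum symmetric explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation-invariant distribution produced by classical sources in the triangle network may have no explanation in terms of identical sources and identical measurements. We show that asking whether it has one is as rich a problem as the whole of triangle nonlocality. We encode an arbitrary tripartite distribution $q$ in a permutation-invariant distribution $p_q$ that always has a classical model. This distribution has a symmetric classical model exactly when $q$ is classical, and a symmetric quantum model exactly when $q$ is quantum. Thus, if the devices are assumed identical, classical statistics can certify entanglement. We give an example with 14 outputs that tolerates a small amount of noise. Moreover, some classical distributions require infinite-dimensional systems in every symmetric quantum explanation, and it is undecidable whether such an explanation exists.

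## I. Introduction

When an experiment is assembled from copies of one source and one measurement device, its statistics inherit the symmetry of the arrangement. It is tempting to reason backwards and explain symmetric statistics with identical devices. In a Bell experiment this is always possible, because the source can assign the roles of the parties at random. In a network of independent sources [1], no component is in a position to make that assignment.

William *et al.* [2] showed that this obstruction is real. They found a permutation-invariant distribution that three different classical sources can produce in the triangle network, but that identical devices cannot produce in any no-signaling theory. In their example all theories fail together. This leaves open whether quantum sources can restore a symmetry that classical sources must break, and how hard it is to tell when they can.

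In this work we answer both questions. We prove that the problem of realizing an *arbitrary* distribution in the triangle, classically or quantumly, is a special case of the problem of realizing a *classical* distribution symmetrically. Hence every separation between classical, quantum and post-quantum correlations in the triangle reappears among observations that have a classical explanation. For such observations, requiring symmetry turns a question whose answer is always yes into an undecidable one.

## II. Classical observations versus symmetric realizations

The triangle has parties $A_1,A_2,A_3$ and independent sources $S_1,S_2,S_3$, with indices modulo 3. Party $A_j$ receives a system from $S_j$ at its left port and one from $S_{j+1}$ at its right port. It produces an output $a_j$ in a finite set. A distribution is classical, or triangle-local, if

$$
p(a_1,a_2,a_3)=\int\prod_{j=1}^3 f^{(j)}_{a_j}(\lambda_j,\lambda_{j+1})\,d\mu_j(\lambda_j) \tag{1}
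$$

for some probability measures $\mu_j$ and response functions $f^{(j)}$. It is quantum if it arises from bipartite states and local measurements (POVMs), possibly in infinite dimension. We denote these sets by $\mathcal L$ and $\mathcal Q$.

Following Ref. [2], a model is *symmetric* if its three sources are equal and its three measurements are equal. This defines the sets $\mathcal L_{\rm sym}$ and $\mathcal Q_{\rm sym}$. We call a model *fully symmetric* if the source and the measurement are also invariant under exchanging their two subsystems. Our impossibility proofs apply to all symmetric models, while the symmetric models we construct are fully symmetric.

Several earlier works concern the price of symmetry. In Bell experiments it can cost Hilbert-space dimension [3]. In the triangle it can force a classical source to take infinitely many values [4], and numerical searches suggested that it can be unattainable [5] before Ref. [2] proved this. Our main result is the following.

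**Theorem 1.** *For every finite set $O$ there is an injective map $q\mapsto p_q$ from the distributions on $O^3$ to the permutation-invariant tripartite distributions over a larger finite output set. The map is polynomial with rational coefficients, and:*

1. *$p_q\in\mathcal L$ for every $q$.*
2. *$p_q\in\mathcal L_{\rm sym}$ if and only if $q\in\mathcal L$.*
3. *$p_q\in\mathcal Q_{\rm sym}$ if and only if $q\in\mathcal Q$. This also holds if the models on both sides are required to be finite dimensional.*

Nothing is assumed about $q$. It need not be symmetric, or realizable in the triangle in any theory.

The mechanism is simple. Let each source send a random bit to its two recipients, and let each party announce the parity of the bits it receives. The statistics do not change if one of the three bits is frozen to zero. This is the degenerate case of parity token counting [6]. With a frozen bit, each of the other sources knows the announcement of one of its recipients. With identical devices, however, every announcement must be independent of each single source. An announcement can then serve as a trusted measurement setting in symmetric models, while asymmetric models are able to predict it. In contrast, Fritz's embedding of Bell tests in the triangle [7] certifies the settings in all models, and so produces nonclassical statistics.

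To make this precise we use transfer operators. Every symmetric classical or quantum model defines a Hilbert space $\mathcal K$, a unit vector $e\in\mathcal K$, and one Hilbert–Schmidt operator $T_a$ on $\mathcal K$ for each output (Appendix A). The vectors of $\mathcal K$ are functions of the hidden variable in the classical case and Hilbert–Schmidt matrices in the quantum case. We call a vector positive if it is a non-negative function or a positive semidefinite matrix. The vector $e$ is positive, and no nonzero positive vector is orthogonal to it.

For a real function $g$ of the output, write $T_g=\sum_a g(a)T_a$, and let $\langle\cdot\rangle$ denote expectation over outputs. The operators $T_a$ and $T_a^\dagger$ preserve positivity, and

$$
p(a,b,c)=\operatorname{Tr}(T_aT_bT_c),\qquad \sum_aT_a=|e\rangle\langle e|,\qquad \|T_g\|_2^2\le\langle g^2\rangle. \tag{2}
$$

If $h$ is the indicator function of a set of outputs with $\langle h\rangle>0$, we define

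$$
X_a=\frac{(T_hT_a)^\dagger e}{\langle h\rangle},\qquad Y_a=\frac{T_aT_h\,e}{\langle h\rangle}. \tag{3}
$$

These vectors are positive and satisfy $\sum_aX_a=\sum_aY_a=e$. We extend the notation linearly to $X_g$ and $Y_g$.

We say that $g$ is *tight* for a permutation-invariant distribution if

$$
\langle g(a_1)g(a_2)g(a_3)\rangle=\langle g^2\rangle^{3/2}>0 .
$$

This is the equality case of Finner's inequality [8]. Such equalities are known to make strategies rigid [9, 10] and to certify fair sampling [11]. The next lemma is a variant of those results, in which part (b) is the additional conclusion that symmetry provides.

**Lemma 1.** *Let $p$ be permutation invariant, and let the indicator function $h$ be tight for $p$. Consider a symmetric classical or quantum model whose distribution is within a sufficiently small $\ell_1$ distance $\varepsilon\ge0$ of $p$.*

*(a) $\langle X_a,Y_b\rangle=p(a_2=a,\,a_3=b\mid h(a_1)=1)+O(\varepsilon^{1/2})$.*

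*(b) If $g$ is tight for $p$ and $\langle h(a_1)g(a_2)g(a_3)\rangle=0$ under $p$, then $\|X_g\|+\|Y_g\|=O(\varepsilon^{1/4})$.*

*Proof.* Let $g$ be tight, and let $z_1,z_2,\dots$ be the eigenvalues of $T_g$ in order of decreasing modulus. Lidskii's theorem and Weyl's inequality [12] give

$$
|\operatorname{Tr}T_g^3|=\Big|\sum_k z_k^3\Big|\le|z_1|\,\|T_g\|_2^2 .
$$

By tightness and Eq. (2), both $|z_1|$ and $\|T_g\|_2$ equal $\langle g^2\rangle^{1/2}+O(\varepsilon)$. Put $z_g=z_1$, and let $\xi_g$ be a corresponding unit eigenvector. Then

$$
\big\|T_g-z_g|\xi_g\rangle\langle\xi_g|\big\|_2^2=\|T_g\|_2^2-|z_g|^2=O(\varepsilon). \tag{4}
$$

The same holds for $h$. Since $\langle h\rangle=\langle e,T_he\rangle$, it follows that

$$
T_h|e\rangle\langle e|T_h=\langle h\rangle T_h+O(\varepsilon^{1/2}).
$$

Taking the trace against $T_aT_b$ proves (a).

For (b), Eq. (4) gives

$$
O(\varepsilon)=\operatorname{Tr}(T_hT_g^2)=z_hz_g^2\,|\langle\xi_h,\xi_g\rangle|^2+O(\varepsilon^{1/2}).
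$$

Thus $|\langle\xi_h,\xi_g\rangle|=O(\varepsilon^{1/4})$, and both $T_hT_g$ and $T_gT_h$ have norm $O(\varepsilon^{1/4})$. ∎

## III. Proof via an explicit example

We first hide a Bell test in classical statistics. Let $B(r,r'|x,y)$ be a no-signaling box that is invariant under exchange of its two parties and has inputs in $I=\mathbb Z_2^m$. Put $\Gamma=I\times I$.

Each source draws a uniform *type* in $\{0,1\}$ and a uniform *pad* in $\Gamma$. It sends both to its two recipients, along with the two halves of a copy of $B$. Each party announces the number $n\in\{0,1,2\}$ of its sources that have type 1, and the sum $u\in\Gamma$ of its two pads. If $n=1$ and $u=(x,x)$ for some $x$, the party also enters $x$ into the box from its type-1 source and announces the result.

Call the resulting distribution $P_B$. It is permutation invariant. The triple $(u_1,u_2,u_3)$ is uniform subject to $u_1+u_2+u_3=0$, and is independent of the types.

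**Theorem 2.** *The distribution $P_B$ is triangle-local for every such $B$. If $B$ is local (quantum), then $P_B$ has a fully symmetric classical (quantum) model. Conversely, if a distribution within distance $\varepsilon\ge0$ of $P_B$ has a symmetric classical (quantum) model, then $B$ is within $O(\varepsilon^{1/4})$ of a local (quantum) box. The constant depends only on the alphabets, and both directions preserve finite dimensionality.*

*Proof.* The triangle-local model is given in Appendix B. For the symmetric model, take any realization of $B$, and let each source hand out its two roles in a uniformly random order. Since $B$ is exchange invariant, this realizes the protocol above with full symmetry.

For the converse we may assume that $\varepsilon$ is small. Let $h=\mathbf 1[n=0]$. For each nontrivial character $\chi:\Gamma\to\{\pm1\}$, consider the three functions

$$
\chi(u),\qquad \chi(u)\mathbf 1[n=0],\qquad \chi(u)\mathbf 1[n=2].
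$$

They are tight for $P_B$, as is $h$. The pair $(\langle g^2\rangle,\langle g(a_1)g(a_2)g(a_3)\rangle)$ is $(1,1)$ for the first function and $(1/4,1/8)$ in the other cases. The three functions also satisfy $\langle h(a_1)g(a_2)g(a_3)\rangle=0$, because $\chi(u_2)\chi(u_3)=\chi(u_1)$ has mean zero given the types.

By Lemma 1(b) and subtraction, $X_g$ and $Y_g$ are $O(\varepsilon^{1/4})$ for $g=\chi(u)\mathbf 1[n=1]$. Let $X_{r|x}$ and $Y_{r|x}$ be the vectors (3) for the output with $n=1$, $u=(x,x)$ and result $r$. Fourier inversion on $\Gamma$ gives

$$
X_x:=\sum_rX_{r|x}=\bar X+O(\varepsilon^{1/4}),\qquad \bar X:=X_{\mathbf 1[n=1]}/|\Gamma|,
$$

and likewise for $Y$. Lemma 1(a) gives

$$
\langle X_{r|x},Y_{r'|y}\rangle=\frac{B(r,r'|x,y)}{2|\Gamma|^2}+O(\varepsilon^{1/4}). \tag{5}
$$

We now remove the remaining dependence of $X_x$ on $x$. Put $X'=\bar X+\sum_x|X_x-\bar X|$, using the pointwise or operator absolute value. Each $X'-X_x$ is positive and has norm $O(\varepsilon^{1/4})$. Add it to one of the $X_{r|x}$, and treat $Y$ in the same way. Equation (5) still holds, and now $\sum_rX_{r|x}=X'$ and $\sum_{r'}Y_{r'|y}=Y'$ for all $x,y$. Therefore

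$$
B'(r,r'|x,y)=\frac{\langle X_{r|x},Y_{r'|y}\rangle}{\langle X',Y'\rangle}
$$

is a box within $O(\varepsilon^{1/4})$ of $B$.

In the classical case $B'$ is local. Its hidden variable has density proportional to $X'Y'$, and its response functions are $X_{r|x}/X'$ and $Y_{r'|y}/Y'$.

In the quantum case there are POVMs $E$ and $F$ with $X_{r|x}=X'^{1/2}E_{r|x}X'^{1/2}$ and $Y_{r'|y}=Y'^{1/2}F_{r'|y}Y'^{1/2}$. Regard the Hilbert–Schmidt matrix $\Phi=X'^{1/2}Y'^{1/2}$ as an unnormalized bipartite state. Then

$$
\langle X_{r|x},Y_{r'|y}\rangle=\operatorname{Tr}(E_{r|x}\Phi F_{r'|y}\Phi^\dagger)=\langle\Phi|E_{r|x}\otimes F_{r'|y}^{\mathsf T}|\Phi\rangle .
$$

So $B'$ is quantum, and it is finite dimensional if the original model is. ∎

For the simplest instance, take binary inputs and

$$
B(r,r'|x,y)=\tfrac14\big[1+V(-1)^{r+r'+xy}\big],\qquad 0\le V\le1.
$$

Then $P_B$ has 14 outputs per party and is triangle-local for every $V$. By the CHSH and Tsirelson bounds, it has a symmetric classical model exactly when $V\le1/2$, and a symmetric quantum model exactly when $V\le1/\sqrt2$.

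Separable sources give classical models. Hence, for $1/2<V\le1/\sqrt2$, every symmetric quantum explanation of these classical data, or of any sufficiently close data, is entangled. For larger $V$, identical no-signaling boxes explain the data but identical quantum devices do not.

## IV. Systematic construction

We now prove Theorem 1. The idea is to produce $q$ only when all sources carry a rare hidden label, and to cover its outcomes with noise in the other rounds. The labels are occasionally inspected. Symmetry guarantees that the inspection is fair, whereas asymmetric sources can know in advance that they will not be inspected.

### A. The distribution

Fix a small rational $\nu>0$ that depends only on $O$, as specified in Appendix B. Each source draws a uniform type in $\{\bot,1,2,3\}$ and a uniform pad in $\mathbb Z_2^3$, and sends both to its recipients. Numerical types are read modulo 3.

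A source of numerical type also creates two independent *links* with opposite orientations. Each recipient holds the head of one link and the tail of the other. Every link has a label known at both ends. The label is $*$ with probability $\nu$. Otherwise it is a uniform pair in $O^2$, consisting of a head symbol and a tail symbol. If the label is $*$, we take both symbols to be $*$.

Each party announces the *set* of types of its two sources, and then proceeds as follows.

- If the set is $\{i,i+1\}$, the party is a *player with role $i$*. It reads the symbol $y$ of the head it holds from the type-$i$ source, and the symbol $z$ of the tail it holds from the type-$(i+1)$ source. It announces the pair

$$
v=\begin{cases}(y,z)&y\ne*,\ z\ne*,\\ (y,y)&y\ne*,\ z=*,\\ (z,z)&y=*,\ z\ne*,\\ (o,o)&y=z=*.\end{cases} \tag{6}
$$

- Every other party announces the sum $u$ of its two pads. If its set is $\{\bot,s\}$ with $s$ numerical and $u=0$, it also *reports* the labels of the links whose head and tail it holds, in that order.

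In the last case of Eq. (6) the player is *active*. If all three parties are active players, their outcomes $o$, ordered by role, are drawn from $q$. Otherwise each active player with role $i$ draws $o$ independently from the marginal $q_i$.

This defines $p_q$. It is polynomial in $q$ with rational coefficients. It is permutation invariant because the rules never refer to positions.

Two facts about the links will be useful. When the sources have the three different numerical types, the players read three links that form a directed triangle. In particular, if two players are active, so is the third. In every other case, different players read disjoint links. Indeed, two players then occur only for types $s,s,s'$, where they have the same role and read different links of their common source.

Suppose that $q$ has a classical or quantum model. Let each link of type $s$ carry a copy of the $s$th source of that model, with the system for party $s$ at its head and the system for party $s-1$ at its tail. Let an active player with role $i$ obtain $o$ by performing the $i$th measurement. By the two facts above, this is a fully symmetric model of $p_q$, which proves the "if" directions of Theorem 1. The triangle-local model for arbitrary $q$ is given in Appendix B.

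Finally, let $\mathcal E$ be the event that $A_i$ announces role $i$ for all $i$. The restriction of $p_q$ to $\mathcal E$ determines $q$. To see this, condition on $\mathcal E$. The probability that $A_i$ announces $(o,o)$ is a constant plus $\nu^2q_i(o)$, which determines the marginals. The probability that each $A_i$ announces $(o_i,o_i)$ is then a known quantity plus $\nu^3q(o_1,o_2,o_3)$. In particular, the map is injective.

### B. Every symmetric model contains a model of $q$

Fix a symmetric quantum model of $p_q$, with source $\psi=\sum_kd_k|kk\rangle$, all $d_k>0$, and measurement $\{M_a\}$, as in Appendix A. The classical case is treated at the end.

*Step 1: inspection is fair.* Let $h$ indicate that the announced set is $\{\bot\}$. For a numerical type $s$, a nonempty $J\subseteq\{\bot,s\}$ and a nontrivial character $\chi$ of $\mathbb Z_2^3$, put

$$
g_J=\chi(u)\,\mathbf 1[\text{announced set}\subseteq J].
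$$

Parties with such a set always announce $u$. We have $\langle g_J^2\rangle=(|J|/4)^2$, and the triple correlator is $(|J|/4)^3$. So $g_J$ is tight, and so is $h$. As in Sec. III, $\langle h(a_1)g_J(a_2)g_J(a_3)\rangle=0$.

Lemma 1(b) with $\varepsilon=0$ now shows that $X_g=Y_g=0$ for

$$
g=g_{\{\bot,s\}}-g_{\{\bot\}}-g_{\{s\}}=\chi(u)\,\mathbf 1[\text{set}=\{\bot,s\}].
$$

By Fourier inversion,

$$
8\,X_{\mathbf 1[\text{set}=\{\bot,s\},\,u=0]}=X_{\mathbf 1[\text{set}=\{\bot,s\}]}, \tag{7}
$$

and likewise for $Y$.

*Step 2: the source carries the labels.* In the protocol, call a link of $S_j$ *forward* if its head is at $A_j$. Define the *mark* $\kappa$ of a source to be $\bot$ if it has that type. Otherwise the mark is $(s,\ell)$, where $s$ is the type and $\ell$ is the label of the forward link. We show that the given model also has marks.

Put $X_\bot=X_h$ and $Y_\bot=Y_h$. Let $X_{(s,\ell)}$ be eight times the sum of $X_a$ over reports with type $s$ and tail label $\ell$. Define $Y_{(s,\ell)}$ in the same way, using the head label.

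If the set announced in $a$ does not contain $\bot$, then $\langle X_a,e\rangle=p_q(a_2=a\mid h(a_1)=1)=0$, so $X_a=0$. Similarly $Y_a=0$. Together with Eq. (7), this gives

$$
\sum_\kappa X_\kappa=\sum_\kappa Y_\kappa=e .
$$

When $h(a_1)=1$, the announcements of $A_2$ and $A_3$ both describe $S_3$. Thus Lemma 1(a) gives $\operatorname{Tr}(X_\kappa Y_{\kappa'})=0$ for $\kappa\ne\kappa'$, and positivity gives $X_\kappa Y_{\kappa'}=0$. Consequently

$$
X_\kappa e=X_\kappa Y_\kappa=eY_\kappa .
$$

Taking adjoints gives $eX_\kappa=Y_\kappa e$, so $X_\kappa e^2=eY_\kappa e=e^2X_\kappa$. The matrix $e=\operatorname{diag}(d_k)$ is positive and injective. Therefore $X_\kappa$ commutes with $e$ and equals $Y_\kappa$.

It follows that $X_\kappa=Y_\kappa=\Pi_\kappa e$, where the $\Pi_\kappa$ are mutually orthogonal projectors that commute with $e$ and sum to the identity. Choose the Schmidt basis so that they are diagonal. Each Schmidt index then has a mark. The weight of mark $\kappa$ in $\psi$ is $\langle X_\kappa,e\rangle$. By Lemma 1(a), this is the probability of $\kappa$ in the protocol, since the factor 8 cancels the probability of $u=0$.

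*Step 3: the measurement obeys the marks.* Since $T_h^\dagger e\le e$, for any outputs $a$ and $b$ we have

$$
0\le\langle X_b,T_ae\rangle\le p_q(a_1=b,\,a_2=a)/\langle h\rangle. \tag{8}
$$

Let $a$ be an output whose set does not contain $\bot$. In the protocol, a report made next to a party that outputs $a$ must concern their common source. Also, no neighbor of that party announces $\{\bot\}$.

Suppose that the protocol forbids $a$ when the left source has mark $\kappa$. Applying Eq. (8) to the outputs $b$ that make up $X_\kappa$ gives

$$
0=\langle\Pi_\kappa e,T_ae\rangle=\sum_{k\text{ of mark }\kappa}\ \sum_l d_k^2d_l^2\,\langle kl|M_a|kl\rangle .
$$

Hence $M_a(\Pi_\kappa\otimes\mathbb 1)=0$. The same argument with $Y_\kappa$ applies to the right port.

In particular, outputs without $\bot$ vanish on every block $\Pi_\kappa\otimes\Pi_{\kappa'}$ in which a mark is $\bot$. These blocks have total weight $7/16$, which is already the whole probability of announcing a set that contains $\bot$. So outputs with $\bot$ vanish on all the other blocks.

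Now consider a block with left mark $(i,\ell)$ and right mark $(i+1,\ell')$. Only outputs with role $i$ survive on it. The left mark forces the first entry of $v$ to equal $y$ if $y\neq*$, and forces equal entries if $y=*$. The right mark does the same for the second entry and $z$.

Unless $\ell=\ell'=*$, these constraints leave only the output prescribed by Eq. (6). Its POVM element therefore acts as the identity on the block. On the one remaining block, which we call active, only pairs $(o,o)$ survive.

*Step 4: extraction.* By Step 3, the event $\mathcal E$ receives contributions only from the part of the global state in which each $S_i$ has a type in $\{i,i+1\}\cap\{i-1,i\}=\{i\}$. Compress the measurement of $A_i$ to left type $i$ and right type $i+1$. Every block except the active one lies in an eigenspace of every POVM element, so the compressed measurement is block diagonal. Coherences between marks therefore do not affect the probabilities on $\mathcal E$.

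Take the normalized states proportional to $(\Pi_{(i,*)}\otimes\Pi_{(i,*)})\psi$, together with the measurements on the three active blocks. They form a triangle model with outputs in $O$. Let $q'\in\mathcal Q$ be its distribution.

The marks have the prescribed weights, and inactive players follow Eq. (6). Hence the probabilities on $\mathcal E$ are those of $p_{q'}$. They are also those of $p_q$, so $q'=q$ by Sec. IV A. The extracted model is finite dimensional if the original one is.

For a classical model the same four steps apply, with products of matrices replaced by products of functions. The $\Pi_\kappa$ become indicator functions of a partition of the hidden-variable space, and the response functions obey the constraints of Step 3 almost everywhere. Conditioning source $i$ on mark $(i,*)$ gives a classical model of $q$. This completes the proof of Theorem 1. ∎

The theorem applies, for instance, to the genuine triangle nonlocality of Ref. [13]. It shows that this too can be certified from classical statistics, provided the devices are identical.

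## V. Limits on certificates of incompatibility

Reference [2] rules out symmetric models with a hierarchy of linear programs and the certificates derived from them. One might hope for a quantum refinement that is complete at least on classical data, since membership in $\mathcal L$ is decidable [4]. We show that none exists.

Let $C_q$ be the set of finite-dimensional quantum boxes, $C_{qs}$ the set of quantum boxes of arbitrary dimension, and $C_{qa}$ their common closure. We use the following results.

- For suitable finite alphabets, $C_q\ne C_{qs}$ [14] and $C_{qs}\ne C_{qa}$ [15].
- There is a computable map from Turing machines to nonlocal games whose quantum value is 1 if the machine halts and at most $1/2$ otherwise [16]. As a consequence, membership of rational boxes in each of the three sets is undecidable (see Ref. [17], Sec. 1).
- For boxes with real algebraic entries, membership in $C_{qa}$ is undecidable for fixed, sufficiently large alphabets (Ref. [17], Theorem 1.1).

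**Corollary 3.** *Among permutation-invariant, triangle-local distributions:*

*(a) Some have a symmetric quantum model, but no finite-dimensional one.*

*(b) For some output set, those in $\mathcal Q_{\rm sym}$ do not form a closed set.*

*(c) Membership in $\mathcal Q_{\rm sym}$ is undecidable for rational distributions, even if a triangle-local model is supplied. The same holds for finite-dimensional models and for the closure $\overline{\mathcal Q_{\rm sym}}$. For the closure and real algebraic entries, the number of outputs can be fixed.*

*(d) No algorithm halts on exactly those rational distributions that lie outside $\overline{\mathcal Q_{\rm sym}}$.*

*Proof.* Given a no-signaling box $B$, duplicate inputs until both input sets have size $2^m$, and add unused outputs to make the output sets equal. Let $\tilde B$ consist of two independent copies with opposite orientations, with each party supplying one input to each copy. Then $\tilde B$ is exchange invariant, and it belongs to any of the three sets exactly when $B$ does.

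By Theorem 2, including its noise bound, and by continuity of $B\mapsto P_{\tilde B}$,

$$
\begin{aligned}
B\in C_q&\iff P_{\tilde B}\text{ has a finite-dimensional symmetric model},\\
B\in C_{qs}&\iff P_{\tilde B}\in\mathcal Q_{\rm sym},\\
B\in C_{qa}&\iff P_{\tilde B}\in\overline{\mathcal Q_{\rm sym}} .
\end{aligned}
$$

Both $P_{\tilde B}$ and its triangle-local model are computable from $B$, and signaling boxes can be rejected directly. This proves (a)–(c).

For (d), note that the local polytope has nonempty interior in the affine span of the no-signaling boxes. Given a game from Ref. [16], we can therefore compute a finite set of rational no-signaling boxes that meets

$$
\{\tfrac34B+\tfrac14B_0 : B_0\text{ local}\}
$$

for every no-signaling $B$. Keep the boxes in this finite set that win with probability above $2/3$.

If the machine halts, one of the retained boxes is quantum. If it does not halt, all of them lie outside $C_{qa}$, and an algorithm as in (d) would confirm this in finite time. Non-halting would then be semidecidable, which is impossible. ∎

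## VI. Discussion

The example of Ref. [2] showed that a symmetric explanation of classical observations can fail to exist. Theorem 1 shows that its existence depends on the physical theory, and that it does so in every way in which triangle correlations themselves do. In particular, a classical explanation of the data gives no bound on the quantum resources needed to explain them with identical devices.

This also has a constructive side. The assumption that devices are identical can certify that measurement settings are independent of a source, even when the statistics alone cannot. The certification is conditional on that assumption, since by construction the same data can be produced by unequal classical devices.

Three questions remain open. First, our smallest example has 14 outputs, and we do not know whether quantum sources can restore symmetry with binary outputs. Second, we have not optimized the noise tolerance in Theorem 2. Third, the converse directions of our theorems rely on classical or quantum structure, through Eq. (2). It would be interesting to know whether some encoding is faithful for every generalized probabilistic theory.

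## Appendix A: The transfer operators

For a symmetric classical model, take $\mathcal K=L^2(\mu)$ and $e=1$, and let $T_a$ be the integral operator with kernel $f_a$. Positivity and the two identities in Eq. (2) are immediate. The norm bound follows from $(\sum_ag(a)f_a)^2\le\sum_ag(a)^2f_a$.

For a symmetric quantum model, purify each source and send the purifying system to the same side in each. Then compress the measurement to the Schmidt supports. These operations preserve symmetry, the statistics and finite dimensionality. The source is now $\psi=\sum_kd_k|kk\rangle$ with $d_k>0$.

Let $\mathcal K$ be the space of Hilbert–Schmidt matrices, let $e=\operatorname{diag}(d_k)$, and define

$$
(T_a)_{kk',\,ll'}=\sqrt{d_kd_{k'}d_ld_{l'}}\;\langle kl|M_a|k'l'\rangle .
$$

The global state is $\sum_{k,l,m}d_kd_ld_m|kl\rangle|lm\rangle|mk\rangle$. Expanding Born's rule gives $p(a,b,c)=\operatorname{Tr}(T_aT_bT_c)$, and $\sum_aM_a=\mathbb 1$ gives $\sum_aT_a=|e\rangle\langle e|$. Since $M_a\ge0$, both $T_a$ and its adjoint map positive semidefinite matrices to positive semidefinite matrices.

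For the norm bound, put $N=\sum_ag(a)M_a$. Expanding $\sum_a(g(a)-N)M_a(g(a)-N)\ge0$ shows that $N^2\le\sum_ag(a)^2M_a$. Because $N$ is Hermitian, the arithmetic–geometric mean inequality gives

$$
\|T_g\|_2^2=\sum_{k,l,k',l'}d_kd_l\,d_{k'}d_{l'}\,|\langle kl|N|k'l'\rangle|^2\le\sum_{k,l}d_k^2d_l^2\,\langle kl|N^2|kl\rangle\le\langle g^2\rangle .
$$

This bound also ensures that the expansion of the trace converges absolutely in infinite dimension.

## Appendix B: The triangle-local models

Both models use the same observation. If, in some coordinate, the pad of one source is frozen to zero and the other two remain uniform, the distribution of $(u_1,u_2,u_3)$ does not change.

### 1. The model for $P_B$

Freeze the first component of the pad of $S_1$ and the second component of the pad of $S_2$. Then $S_2$ and $S_3$ each know the first component of $u$ at the party they share with $S_1$. Likewise, $S_1$ knows the second component of $u$ at the party it shares with $S_2$.

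A box is used only when $u=(x,x)$. Thus every source knows the only input $x$ that one designated recipient could use. As is familiar from the study of measurement dependence [18], this suffices to simulate any no-signaling box.

Explicitly, the source draws $r$ from the marginal $B(r|x)$ and sends $(x,r)$ to both recipients. If the designated recipient uses the box, it announces $r$. If the other recipient uses it with input $y$, it draws $r'$ with probability $B(r,r'|x,y)/B(r|x)$. When both use the box, the results follow $B$. When only one does, no-signaling gives the correct marginal. This reproduces $P_B$.

### 2. The model for $p_q$

We first show that distributions close to uniform noise are classical.

**Lemma 2.** *Let $W$ be a finite set. Every distribution $R$ on $W^3$ that has uniform single-party marginals and is sufficiently close to the uniform distribution $U$ is triangle-local.*

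*Proof.* Expand $R/U$ in products of a real orthonormal basis of functions on $W$ that contains the constant function. This gives

$$
R/U=1+\sum_\tau c_\tau\prod_{i\in J_\tau}F_{\tau,i}(v_i),
$$

where each $F_{\tau,i}$ has mean zero and each $J_\tau$ contains two or three parties.

We give each party a response density, relative to the uniform distribution, equal to 1 plus one term for each $\tau$ that involves it. All the signs below are independent and uniform.

- If $|J_\tau|=3$, each source $S_i$ carries a sign $\sigma_{\tau,i}$. The term for $A_i$ is $c_\tau^{1/3}\sigma_{\tau,i}\sigma_{\tau,i+1}F_{\tau,i}$, with the real cube root.
- If $|J_\tau|=2$, the source shared by the two parties carries a sign $\sigma_\tau$. Their terms are $|c_\tau|^{1/2}\sigma_\tau F_{\tau,i}$, with one of them multiplied by the sign of $c_\tau$.

These densities are normalized, and they are non-negative when the $c_\tau$ are small. In their product, a nonconstant monomial survives averaging over the signs only if the parties in one $J_\tau$ all contribute their $\tau$ term and any remaining party contributes 1. The average is therefore $R/U$. ∎

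Let $q^0=q_1\otimes q_2\otimes q_3$. Let $\Delta$ be the image of the signed measure $q-q^0$ under $o_i\mapsto(o_i,o_i)$. By construction, $p_q$ and $p_{q^0}$ differ only when the sources have the three different numerical types. Conditional on any such assignment, the distributions of the announced pairs, ordered by role, differ by $\nu^3\Delta$.

Put $\varphi=(1-\nu)/4$, and define on $(O^2)^3$

$$
R=U+(\nu/\varphi)^3\Delta .
$$

This has uniform single-party marginals, and $\|\Delta\|_1\le2$. We fix $\nu$ so small that $R$ is a distribution covered by Lemma 2 for every $q$.

Start from the protocol for $p_{q^0}$, which is classical because active players can draw their outcomes locally. Freeze coordinate $j$ of the pad of $S_j$ for each $j$. The distribution is still $p_{q^0}$.

Call $S_j$ *safe* if its two other pad coordinates equal 1, which has probability $1/4$. At the party that a safe source shares with $S_k$, coordinate $k$ of $u$ equals 1. Thus the labels of a safe source are never reported. Call a link *free* if its source is safe and its label is not $*$. This has probability $\varphi$, and both ends know whether it holds.

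Now let every link of type $s$ carry an independent copy of the $s$th hidden variable of the model for $R$. A player with role $i$ that reads two free links announces the output of the $i$th response function of that model, in place of $(y,z)$. Everything else is unchanged.

The replaced symbols were uniform and affected no other announcement. If only one player reads two free links, its new output is again uniform and independent of the rest. The same is true of two such players who read disjoint links.

The only remaining case is that the sources have the three different numerical types and all three links read by the players are free. Given the types, this has probability $\varphi^3$. No party announces $u$ in that case, and the distribution of the pairs changes from $U$ to $R$. The total change is $\varphi^3(R-U)=\nu^3\Delta$. Hence this classical model produces exactly $p_q$. ∎
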